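# WHITENING BY WINDOWING UNDER WEAK DEPENDENCE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ango Nze, Bühlmann and Doukhan [*Ann. Statist.* **30** (2002) 397–430] that the kernel regression estimator has the same normal limit for weakly dependent data as for independent data. The characteristic functions in the two settings are compared directly, by merging adjacent intervals of lengths 1, 2, 4, …. No variance or higher moment of a dependent sum is needed.

The argument also weakens the assumptions. In particular, the required decay of the dependence coefficients no longer depends on the bandwidth.

*AMS subject classifications.* Primary 60F05; secondary 60G10, 62G08.

*Key words and phrases.* Central limit theorem, characteristic function, kernel regression, stationary sequence, weak dependence.

## 1. Introduction

A kernel estimator uses only the observations falling in a small window. These tend to be far apart in time, so the estimator should behave as if the data were independent. Robinson [10] proved this for mixing sequences. Ango Nze, Bühlmann and Doukhan [1] extended the principle to the weak dependence of Doukhan and Louhichi [5], which controls covariances of Lipschitz functions only. Their main result, and the subject of this note, is the central limit theorem (CLT) for the regression estimator ([1], Theorem 2).

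The proof in [1] combines a variance expansion, a Lindeberg–Rio argument with five remainder sums, and a second order expansion of a ratio. We replace these steps by one inequality: the characteristic function of a windowed sum is close to the product of the characteristic functions of its terms. It follows from a covariance bound for two adjacent intervals, summed over dyadic lengths. What remains is the classical calculation for independent data. The only outside results used are textbook facts such as Lévy's continuity theorem and Slutsky's lemma.

Sections 2 and 3 define the dependence condition and the estimator. Section 4 states the results and relates them to earlier work. The proofs are in Section 5.

## 2. Weak dependence

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^2$. Let $\mathcal L$ be the class of real Lipschitz functions on the spaces $(\mathbb R^2)^u$, $u\ge1$, that are bounded by 1 in absolute value. Lipschitz constants refer to the $l^1$-norm; another norm on $\mathbb R^2$ would only change constants.

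**DEFINITION 1 [5].** The sequence $(Z_t)$ is $(\theta,\mathcal L,\psi)$-weakly dependent if $\theta_k\downarrow0$ and
$$
\big|\operatorname{Cov}\big(F(Z_{s_1},\dots,Z_{s_u}),\,G(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(F,G,u,v)\,\theta_k
$$
whenever $F,G\in\mathcal L$ and $s_1\le\dots\le s_u<s_u+k\le t_1\le\dots\le t_v$.

As in [1], we take for $\psi$ one of
$$
\psi_1=u\operatorname{Lip}(F)+v\operatorname{Lip}(G),\qquad \psi_2=uv\operatorname{Lip}(F)\operatorname{Lip}(G).
$$
The first suits Bernoulli shifts and contracting Markov chains, and the second suits associated and Gaussian sequences; see [1], Section 3.

## 3. Nonparametric estimation

Let $f$ be the density of $X_0$, and set
$$
r(x)=\mathbb E(Y_0\mid X_0=x),\quad g=fr,\quad g_2(x)=f(x)\,\mathbb E(Y_0^2\mid X_0=x),\quad G_2=g_2-fr^2 .
$$
The kernel $K$ is Lipschitz, vanishes outside some interval $[-R,R]$ and has integral 1. For a point $x$ and a bandwidth $h=h_n>0$, put
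$$
K_t=K\Big(\frac{x-X_t}{h}\Big),\qquad \hat f(x)=\frac1{nh}\sum_{t=1}^nK_t,\qquad \hat r(x)=\frac{\sum_{t=1}^nY_tK_t}{\sum_{t=1}^nK_t},
$$
with $\hat r(x)=0$ if $\hat f(x)=0$.

**DEFINITION 2.** Write $\rho=\ell+\alpha$ with an integer $\ell\ge0$ and $0<\alpha\le1$. The class $\mathcal C_\rho$ consists of the functions whose $\ell$th derivative exists and is $\alpha$-Hölder on compact sets. The kernel has order $\rho$ if $\int s^kK(s)\,ds=0$ for $1\le k\le\ell$.

We keep the convention of [1], Section 4.1.1: whenever $f,g\in\mathcal C_\rho$ is assumed, the kernel has order $\rho$.

## 4. Asymptotic properties

Fix $x\in\mathbb R$ and $j\in\{1,2\}$. Our assumptions are these.

- **(A1)** The functions $f$, $r$ and $g_2$ exist and are continuous, and $f(x)>0$.
- **(A2)** The pairs $(X_0,X_k)$, $k\ge1$, have densities bounded by a common constant.
- **(A3)** The sequence $(Z_t)$ is $(\theta,\mathcal L,\psi_j)$-weakly dependent with $\theta_k=O(k^{-a})$ for some $a>2+j$.
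- **(A4)** $\mathbb E\exp(|Y_0|)<\infty$.

### 4.1. Factorization of the characteristic function

**PROPOSITION 1.** *Assume* (A1)–(A3). *Let $0<h\le1$ and $b>0$, and let $W_t=w(Z_t)$, where $w:\mathbb R^2\to\mathbb R$ satisfies*
$$
|w|\le b,\qquad \operatorname{Lip}(w)\le b/h,\qquad w(x',y)=0\ \text{ if }|x'-x|>Rh. \tag{4.1}
$$
*Then, with a constant $C$ that does not depend on $n$, $h$, $b$ or $w$,*
$$
\Big|\mathbb Ee^{i(W_1+\dots+W_n)}-\big(\mathbb Ee^{iW_0}\big)^n\Big|\le C\,nb^2h^{2-(2+j)/a}. \tag{4.2}
$$

### 4.2. Asymptotic normality

**THEOREM 1.** *Assume* (A1)–(A4), *and let $f,g\in\mathcal C_\rho$ for some $\rho>0$. If $nh^{1+2\rho}\to0$ and $nh/\log^2n\to\infty$, then*
$$
\sqrt{nh}\,\big(\hat r(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{G_2(x)}{f^2(x)}\int K^2(s)\,ds\Big).
$$
*The convergence, measured in the Lévy metric, is uniform over $x$ in compact subsets of $\{f>0\}$.*

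**REMARK 1.** Theorem 1 contains Theorem 2 of [1]. Conditions (5.1), (5.4) and (5.3) there imply (A1), (A2) and (A4), respectively. The bandwidth condition there, $n^\delta h\to\infty$ for some $\delta\in\,]0,1[$, implies $nh/\log^2n\to\infty$. The decay condition there is
$$
a>\min\Big(\max\big(2+j,\,3(2+j)\delta\big),\ \max\Big(2+j+\frac1\delta,\ \frac{2+2(2+j)\delta}{1+\delta}\Big)\Big).
$$
Its right-hand side is always at least $2+j$, and it exceeds $2+j$ when $\delta>1/3$. For example, with $j=2$ and $\delta=1/2$, the requirement $a>6$ is reduced to $a>4$. We also do not need $K\ge0$, $\rho\le2$, or the assumption of [1] on $\mathbb E(|Y_0Y_k|\mid X_0,X_k)$.

### 4.3. Comparison with other approaches

The Lindeberg-type theorems of Coulon-Prieur and Doukhan [3] and Neumann [8] are designed for covariance bounds that do not grow with the length of the past. The bounds given by $\psi_1$ and $\psi_2$ do grow, and this is the difficulty in Theorem 1.

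The closest earlier simplification is due to Bardet, Doukhan, Lang and Ragache [2]. They also factorize a characteristic function, an idea familiar from Newman [9], but they split off one summand at a time, so each step involves the whole past. For the density estimator with $\psi=\psi_1+\psi_2$, their Proposition 4.2 requires $a>5$ and $h=o(n^{-2/(a-4)}\wedge n^{-5/(2a-5)})$. At $h=n^{-1/3}$ this means $a>10$, well short of the range in Remark 1. Douge [4] treats regression for quasi-associated data by a variance expansion and Bernstein blocks, again with a decay condition tied to the bandwidth.

Several of our ingredients are borrowed. Bounding short-range terms through joint densities and long-range terms through dependence coefficients is the device of Tran [11] used in [1]. Doubling the length of a block while leaving a smaller gap is a classical way to bound moments of sums; see Ibragimov [7] and, under weak dependence, Doukhan and Wintenberger [6], Lemma 4.2. We truncate continuously as in [6], at a logarithmic level as in [1].

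The step we have not found in this literature is to apply the doubling to the characteristic function itself, starting from single observations, together with the decomposition (5.3) below. That decomposition makes the cost of a gap depend only on the observations inside it, which is why no moment of a sum appears.

## 5. Proofs

The letter $C$ denotes constants that may change from line to line. For complex random variables, $\operatorname{Cov}(U,V)=\mathbb E(UV)-\mathbb EU\,\mathbb EV$.

### 5.1. Factorization of the characteristic function

We work under the assumptions of Proposition 1. For a finite interval $I$ of integers, set
$$
e_I=\exp\Big(i\sum_{t\in I}W_t\Big),\qquad e_\emptyset=1,
$$
and let $m=h^{-(2+j)/a}\ge1$. We use two bounds.

First, $W_t$ vanishes unless $|X_t-x|\le Rh$. Since $f$ is locally bounded and (A2) holds,
$$
\mathbb E|W_sW_t|+\mathbb E|W_s|\,\mathbb E|W_t|\le Cb^2h^2\qquad(s\ne t). \tag{5.1}
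$$

Second, let $I$ and $J$ be nonempty intervals with at most $p$ points each, and suppose that $\min J-\max I\ge q$ for a real number $q\ge m$. As functions of $(Z_t)_{t\in I}$, the real and imaginary parts of $(e_I-1)/(pb)$ are bounded by 1 and have Lipschitz constant at most $1/(ph)$. The same holds for $J$. For such functions $\psi_j\le2h^{-j}$. Applying (A3) to the four resulting covariances, and using $h^{-j}=h^2m^a$ and $a>3$, we get
$$
|\operatorname{Cov}(e_I,e_J)|\le C(pb)^2h^{-j}q^{-a}\le Cb^2h^2\,p^2(m/q)^3. \tag{5.2}
$$

**LEMMA 1.** *Let $p\ge1$ be an integer. If $I$ and $J$ are intervals with at most $p$ points each and $\min J=\max I+1$, then*
$$
|\operatorname{Cov}(e_I,e_J)|\le Cb^2h^2\min\big(p^2,\ m^{6/5}p^{4/5}\big).
$$

**PROOF.** Define $q>0$ by $q^5=m^3p^2$, so that the claimed bound is $Cb^2h^2\min(p,q)^2$. Remove from each of $I$ and $J$ the $\lfloor q\rfloor$ points nearest to the other interval, or all its points if it has fewer. Call the remaining intervals $I'$ and $J'$. By bilinearity,
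$$
\begin{aligned}
\operatorname{Cov}(e_I,e_J)={}&\operatorname{Cov}(e_I-e_{I'},\,e_J-e_{J'})\\
&+\operatorname{Cov}(e_{I'},e_J)+\operatorname{Cov}(e_I,e_{J'})-\operatorname{Cov}(e_{I'},e_{J'}).
\end{aligned} \tag{5.3}
$$
We have $|e_I-e_{I'}|\le\sum_{t\in I\setminus I'}|W_t|$, a sum of at most $\min(p,q)$ terms, and likewise for $J$. By (5.1), the first term on the right of (5.3) has modulus at most $Cb^2h^2\min(p,q)^2$.

If $p\le m$, then $q\ge p$. Thus $I'$ and $J'$ are empty, and the other three terms vanish.

If $p>m$, then $m<q<p$. Each of the three terms either involves an empty interval and vanishes, or involves two intervals at distance at least $\lfloor q\rfloor+1>q$. By (5.2), its modulus is at most $Cb^2h^2p^2(m/q)^3=Cb^2h^2q^2$. $\square$

**PROOF OF PROPOSITION 1.** For $p=1,2,4,\dots$, cut $\{1,\dots,n\}$ from the left into intervals of $p$ points, the last possibly shorter. Let $\Pi_p$ be the product of $\mathbb Ee_I$ over these intervals. Then
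$$
\Pi_1=\big(\mathbb Ee^{iW_0}\big)^n,\qquad \Pi_p=\mathbb Ee^{i(W_1+\dots+W_n)}\quad\text{for }p\ge n.
$$
Passing from $p$ to $2p$ merges at most $n/p$ disjoint pairs of adjacent intervals. Each merger replaces a factor $\mathbb Ee_I\,\mathbb Ee_J$ by $\mathbb E(e_Ie_J)$. All factors have modulus at most 1, so the merger changes the product by at most $|\operatorname{Cov}(e_I,e_J)|$. By Lemma 1,
$$
|\Pi_{2p}-\Pi_p|\le Cnb^2h^2m\cdot\min\big(p/m,\ (m/p)^{1/5}\big).
$$
Summed over the powers of two $p\le m$ and $p>m$, the minimum gives two geometric series, with total at most $2+(1-2^{-1/5})^{-1}$. The left-hand side of (4.2) is therefore at most $Cnb^2h^2m$, as claimed. $\square$

### 5.2. Asymptotic normality

**PROOF OF THEOREM 1.** Take $n\ge3$ so large that $h\le1\le nh$. Put
$$
\varepsilon_t=Y_t-r(x),\qquad \xi_t=\frac{\varepsilon_tK_t}{\sqrt{nh}},\qquad \eta_t=\frac{K_t}{nh},\qquad \sigma^2=G_2(x)\int K^2(s)\,ds .
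$$
Then $\hat f(x)=\sum_{t=1}^n\eta_t$ and, when this is not zero,
$$
\sqrt{nh}\,\big(\hat r(x)-r(x)\big)=\sum_{t=1}^n\xi_t\Big/\sum_{t=1}^n\eta_t. \tag{5.4}
$$

*Moments of one observation.* The function $g-r(x)f$ belongs to $\mathcal C_\rho$ and vanishes at $x$. Since $K$ has order $\rho$, Taylor's formula gives
$$
n\mathbb E\xi_0=\sqrt{nh}\int K(s)\,\big(g-r(x)f\big)(x-hs)\,ds=O\big(\sqrt{nh}\,h^\rho\big)\to0. \tag{5.5}
$$
By the continuity in (A1),
$$
n\mathbb E\xi_0^2=\int K^2(s)\,\big(g_2-2r(x)g+r^2(x)f\big)(x-hs)\,ds\to\sigma^2. \tag{5.6}
$$
In the same way, $n\mathbb E\eta_0\to f(x)$ and $n\mathbb E\eta_0^2=O(1/(nh))\to0$.

*Truncation.* Let $\bar\varepsilon_t=\max(-\log n,\min(\varepsilon_t,\log n))$ and $\bar\xi_t=\bar\varepsilon_tK_t/\sqrt{nh}$. For $k=1,2$ and $z\ge0$ we have $z^k\le e^z$, so
$$
|\varepsilon_0-\bar\varepsilon_0|^k=(|\varepsilon_0|-\log n)_+^k\le e^{|\varepsilon_0|}/n .
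$$
By (A4), it follows that
$$
n\mathbb E|\xi_0-\bar\xi_0|^k\le C(nh)^{-k/2}\to0\qquad(k=1,2).
$$
Hence $\sum_{t=1}^n(\xi_t-\bar\xi_t)\to0$ in $\mathbb L^1$. By the triangle inequality in $\mathbb L^1$ and $\mathbb L^2$, the limits in (5.5) and (5.6) also hold for $\bar\xi_0$.

*The limit.* Fix $\lambda,\mu\in\mathbb R$ and set $W_t=\lambda\bar\xi_t+\mu\eta_t$. The kernel is bounded, Lipschitz and supported in $[-R,R]$, and the truncation is 1-Lipschitz. So (4.1) holds with
$$
b=\frac{C\log n}{\sqrt{nh}}\to0 .
$$
The preceding steps give
$$
n\mathbb EW_0\to\mu f(x),\qquad n\mathbb EW_0^2\to\lambda^2\sigma^2,\qquad n\mathbb E|W_0|^3\le b\,n\mathbb EW_0^2\to0 .
$$
Therefore $n(\mathbb Ee^{iW_0}-1)\to i\mu f(x)-\lambda^2\sigma^2/2$, and
$$
\big(\mathbb Ee^{iW_0}\big)^n\to\exp\big(i\mu f(x)-\lambda^2\sigma^2/2\big).
$$
By Proposition 1, $\mathbb Ee^{i(W_1+\dots+W_n)}$ differs from the left-hand side by at most
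$$
Ch^{1-(2+j)/a}\log^2n .
$$
This tends to zero, because $a>2+j$ and $h=o(n^{-1/(1+2\rho)})$.

By Lévy's continuity theorem, $\sum_t\bar\xi_t$ converges in law to $\mathcal N(0,\sigma^2)$, and $\sum_t\eta_t$ converges in probability to $f(x)>0$. The sum $\sum_t\xi_t$ has the same limit law as $\sum_t\bar\xi_t$, and $\mathbb P(\hat f(x)=0)\to0$. Slutsky's lemma applied to (5.4) now yields the CLT.

Finally, the argument is unchanged if the estimator is evaluated at points $x_n\to x$ and centered at $r(x_n)$. Indeed, $r(x_n)\to r(x)$, the estimates for one observation are locally uniform, and the constant in (4.2) depends on the point only through a local bound for $f$. Since the limit law is continuous in $x$, a subsequence argument gives the uniformity on compact subsets of $\{f>0\}$. $\square$
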